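# What a transient circuit expansion can learn: an exact solution at polynomial load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron can fit noisy labels if random neurons are added during training and removed afterward. When the added units carry pure noise, this amounts at large load to choosing a convex loss for the original network. We show that units driven by the input can do more. We solve the max-margin problem for $N_0$ inputs on a sphere, $P$ examples and $N_+\propto P$ random threshold units, with $P$ a superlinear power of $N_0$. The coding level $f$ either decays as a power of $N_0$ or is fixed and generic. The input density is bounded, and both it and the noisy labels depend on finitely many directions. If $Pf$ scales as a power strictly between $N_0^k$ and $N_0^{k+1}$, then below capacity the output is an explicit polynomial of degree at most $\max(k,1)$ plus independent Gaussian noise.

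Suppose also that the density is bounded below, and that the labels of a perceptron teacher are flipped at a rate that depends only on its field, is less than $1/2$, and is bounded away from zero. Then the pruned network approaches the teacher as $k$ grows. This holds for $N_+\propto P$ if the linear part of each removed unit is retained. It holds for plain deletion if $N_+/P$ exceeds $Pf/N_0$ by a power of $N_0$. On one such task, every convex decreasing margin loss on the unexpanded network misses the teacher by a fixed angle.

## I. Introduction

Developing circuits make many more connections than they keep, and artificial networks are often trained large and then pruned. Sparse expansions that remain in place are known to improve sensory representations [2]. The benefit of an expansion that is later removed is less clear, because the final network could have been trained directly.

Steinberg, Advani and Sompolinsky [1] studied this question in a teacher–student model. They added a layer of random threshold units to a perceptron, trained it to maximal margin on noisy labels, and deleted the layer. They simulated this *deterministic* expansion and solved a *stochastic* one, in which the added activities are independent noise. The stochastic expansion turned out to act like slack variables (see also [3]), and logistic regression without any expansion did at least as well in their experiments. This leaves open the solution of the deterministic network. It also leaves open whether a transient expansion achieves anything that a convex loss on the small network cannot.

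In this work we address both questions when the number of examples $P$ is a superlinear power of the input dimension $N_0$, and the data depend on finitely many input directions. The controlling quantity is $n=Pf$, the number of examples that activate a hidden neuron. We exclude the scalings at which $n$ is an integer power of $N_0$.

For $n\ll N_0$ the hidden layer behaves exactly like noise. As $n$ passes successive powers of $N_0$, it learns polynomials of increasing degree. These absorb the part of the label statistics that a linear network cannot fit, and which would otherwise tilt its weights. Pruning keeps the linear part. For input densities bounded above and below, and label noise that depends only on the teacher field and never vanishes, this part approaches the teacher as the degree grows. We give a task of this kind on which no convex decreasing margin loss finds the teacher, even with unlimited data.

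Our analysis also bears on the theory of random features. The staircase of polynomial degrees was predicted for support vector machines in [4]. It was proved for least squares in [5,6] and studied for random features by replicas in [7]. For nonquadratic losses, equivalence with a Gaussian model was proved at $P\propto N_0$ in [8,9]. The hard margin was treated in that regime in [10], for twice differentiable activations. The closest result is that of Wen et al. [11]. They prove a conditional Gaussian equivalence for ridge-regularized losses at $P\propto N_0^2$ and announce an extension to higher powers. Theorem 1 below treats the hard margin at arbitrarily high noninteger powers, with discontinuous units whose coding level may vanish.

Section II defines the model. Section III gives its solution and its capacity. Section IV treats pruning and compares it with convex learning. We close with the limitations of the results. The proofs are in the appendices.

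## II. Threshold expansions and pruning

Inputs lie on the sphere of radius $\sqrt{N_0}$, whose uniform measure is $U$. Let $t=(x_1,\dots,x_q)$ with $q$ fixed, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^q$. The learner is rotation invariant, so it does not know these coordinates.

**Assumption 1 (data).** The $P$ examples are independent. The input law is proportional to $\rho(t)\,U(dx)$, where $\rho\ge0$ is bounded and $\int\rho\,d\gamma=1$. The label $y=\pm1$ has conditional mean $g(t)$, and $|g|<1$ on a set of positive $\rho\gamma$ measure. The functions $\rho$ and $g$ do not depend on $N_0$.

The noisy teacher of [1] has $q=1$, $\rho=1$ and $g(t)=2\Phi(t/\sigma_{out})-1$, where $\Phi$ is the normal distribution function.

The hidden units and the output field are

$$z_j(x)=A\,\frac{\Theta(J_j\cdot x/\sqrt{N_0}-T)-f}{\sqrt{f(1-f)}},\qquad F(x)=b+w\cdot x+\sum_{j=1}^{N_+}\tilde w_jz_j(x). \tag{2.1}$$

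Here $A>0$ is fixed, the $J_j$ are drawn independently from $U$, and $f$ is the firing probability under $U$. Training minimizes $|w|^2+|\tilde w|^2$ subject to $y_\mu F(x_\mu)\ge1$ for every example. This is the network of [1], except that $x$ and $J_j$ are normalized and the output has a free threshold $b$ during training.

**Assumption 2 (scaling).** As $N_0\to\infty$,

$$P=N_0^{\chi+o(1)},\qquad n=Pf=N_0^{\nu+o(1)},\qquad k=\lfloor\nu\rfloor, \tag{2.2}$$

where $\chi>1$, and $\nu>0$ is not an integer. The code is of one of two kinds:

- *sparse*, meaning $\nu<\chi$;
- *dense*, meaning that $T$ is fixed and is not a zero of the Hermite polynomials $\mathrm{He}_0,\dots,\mathrm{He}_{k-1}$.

Let $\tau^2>0$ be the limiting fraction of a unit's variance carried by degrees above $k$. For a sparse code $\tau=1$. For a dense code, with $f=\Phi(-T)$,

$$\tau^2=1-\sum_{\ell=1}^k\frac{\Phi'(T)^2\,\mathrm{He}_{\ell-1}(T)^2}{\ell!\,f(1-f)}. \tag{2.3}$$

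We consider two ways to prune. *Deletion*, as in [1], leaves the perceptron $\mathrm{sign}(w\cdot x)$. *Compensated pruning* leaves $\mathrm{sign}(w^{c}\cdot x)$, where

$$w^{c}=\mathbb E_U[xF(x)]=w+\sum_j\tilde w_j\,\mathbb E_U[xz_j(x)]. \tag{2.4}$$

Each vector $\mathbb E_U[xz_j]$ is a known multiple of $J_j$. Compensation therefore replaces each removed path by a direct connection, without using the data.

## III. Theory of learning with expanded threshold units

### A. The limiting problem

Let $t\sim\rho\gamma$, let $y$ have conditional mean $g(t)$, and let $Z$ be an independent standard Gaussian. Let $\mathcal T_k$ be the polynomials in $t$ of degree at most $\max(k,1)$. Define

$$L(p,s)=\mathbb E\,\big(1-yp(t)-sZ\big)_+^2,\qquad \delta_k=\min_{p\in\mathcal T_k}\mathbb E\,\big(Z-yp(t)\big)_+^2. \tag{3.1}$$

Put $R(p)=A^2|\nabla p|^2$ if $k=0$, and $R=0$ if $k\ge1$. For $\delta>\delta_k$ the finite-dimensional problem

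$$V(\delta)=\min\big\{s^2+R(p):\ p\in\mathcal T_k,\ s\ge0,\ L(p,s)\le\delta s^2\big\} \tag{3.2}$$

has a unique solution $(p,s)$, and $s>0$ (Appendix A). We write

$$\bar w=\int t\,p(t)\,d\gamma, \tag{3.3}$$

padded with zeros to a vector in $\mathbb R^{N_0}$. This average uses $\gamma$ and not the input density.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $N_+/P\to\delta\in(0,\infty)$. The following limits hold in probability.*

*If $\delta\le\delta_k$, the minimal norm diverges, where it counts as infinite for nonseparable data. If $\delta>\delta_k$, the data are separable with probability tending to one, and:*

1. *$A^2\tau^2(|w|^2+|\tilde w|^2)\to V(\delta)$.*
2. *Given the trained network, the law of $(t,y,F(x))$ on a new example converges to that of $(t,y,p(t)+sZ)$.*
3. *$|w^c-\bar w|\to0$. Moreover, $|w-\bar w|\to0$ if $k=0$, and $|w|\to0$ if $k\ge1$.*

The proof rests on a central limit theorem for sums of threshold units whose coefficients are orthogonal to low-degree polynomials. Applied to the examples, it gives weights that almost separate the data. Applied to the neurons, it gives a dual vector that certifies their optimality. A small reserve of further neurons then repairs the remaining constraints.

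### B. Capacity and comparison with stochastic expansion

The margin is positive in the limit exactly when $P/N_+$ tends to a value below $1/\delta_k$. As in the mean field theory of [1], we call the load at which the margin vanishes the capacity.

Stochastic units of variance $A^2$ are described by Eq. (3.2) with $k=0$ (Appendix F). For $0<\nu<1$, the deterministic and stochastic networks therefore have the same limiting margin, output and pruned weights. The simulations in [1] also suggested that capacity hardly depends on sparseness. In our scaling this holds up to a point.

**Corollary.** *For the noisy teacher of [1] with $\sigma_{out}>0$, we have $\delta_0=\delta_1=\delta_2$, while $\delta_k<\delta_0$ for all large $k$. Thus, under Assumption 2, the capacity equals that of the stochastic expansion for $\nu<3$, and strictly exceeds it for large $\nu$.*

## IV. Learning after pruning

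### A. Deletion

For $k\ge1$ the hidden layer carries almost all of the linear signal, so the direct weights are small. If the layer is somewhat wider, we can still determine their direction. For $k\geq1$, define the case $\delta=\infty$ by setting $s=0$ and letting $p$ minimize $L(p,0)$ over $\mathcal T_k$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $k\ge1$, and that $N_+\ge P\,(n/N_0)\,N_0^{\epsilon}$ for some $\epsilon>0$. Let $\bar w$ be given by Eq. (3.3) with $\delta=\infty$. If $\bar w\ne0$, the angle between $w$ and $\bar w$ tends to zero in probability.*

### B. Recovery of the teacher

Let $e_1$ be the first coordinate vector, and let $E_{\min}=\mathbb E(1-|g|)/2$ be the Bayes error. Write $(p_k,s_k,\bar w_k)$ for the solution at degree $k$.

**Theorem 3.** *In addition to Assumption 1, suppose that $\inf\rho>0$ and $\sup|g|<1$, and that $g$ depends only on $t_1$ and has the sign of $t_1$. Fix $\delta\in(\delta_1,\infty]$. As $k\to\infty$, $\bar w_k$ converges to a positive multiple of $e_1$. If $\delta<\infty$, the limiting error of the unpruned network converges to a value strictly above $E_{\min}$.*

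Given such a task and any accuracy, we may choose $k$ large and then let $N_0\to\infty$. With polynomially many examples and neurons, the pruned perceptron then comes within that accuracy of $E_{\min}$. Theorem 1 gives this for compensated pruning and Theorem 2 for deletion. The learning rule uses neither $\rho$ nor $g$.

In effect, the expansion replaces the actual input distribution by an isotropic one. Ruud [14] achieved a similar correction in fixed dimension by explicitly reweighting the examples.

### C. Convex learning without expansion

Let $t_0$ be the median of $|Z|$, and take

$$\rho(t)=1+\tfrac12\,\mathrm{sign}(t_1t_2)\,\mathrm{sign}(t_0-|t_1|). \tag{4.1}$$

The label is $\mathrm{sign}(t_1)$, flipped with probability $0.05$ if $|t_1|<t_0$ and with probability $0.10$ otherwise. This task satisfies the hypotheses of Theorem 3.

**Theorem 4.** *There is $\theta_0>0$ such that the following holds for this task, for all large $N_0$ and for the limiting law. Let $\ell$ be convex, nonincreasing, strictly decreasing on $(-\infty,0)$, and of at most exponential growth. Let $\Lambda\ge0$. Then every minimizer of*

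$$\mathbb E\,\ell\big(y(w\cdot x+b)\big)+\Lambda|w|^2 \tag{4.2}$$

*has $w=0$, or has $w$ at an angle of at least $\theta_0$ from the teacher.*

This obstruction is in the spirit of Long and Servedio [13]. It covers logistic regression and slack SVMs. By Eq. (A1) below, it also covers the stochastic expansion and the deterministic one with $k\le1$, whose effective loss is $\ell(m)=\mathbb E(1-m-sZ)_+^2$.

On this task, all of these rules fail, and so does the unpruned network with $N_+\propto P$ and large $k$. Training that same network and pruning it with compensation comes arbitrarily close to the teacher.

## V. Discussion

A random expansion has two effects on learning. Its high-degree part acts as noise and supplies slack. Its low-degree part fits the conditional distribution of the labels, and so removes a bias from the surviving weights. Stochastic units have only the first effect. The coding level sets the boundary between the two parts through $n=Pf$.

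The results have several limits.

- They do not cover $P\propto N_0$ or integer values of $\nu$.
- Above capacity we prove that the margin vanishes, but not that separation becomes impossible.
- For $k\ge1$ and $N_+\propto P$, we do not determine the direction of the weights left by plain deletion.
- Theorem 3 gives no rate in $k$. Specialized nonconvex algorithms learn similar tasks far more economically [20]. Our conclusion concerns what a fixed random circuit achieves with one convex training step.

## Appendix A: The limiting problem

The function $\sqrt L$ is jointly convex, so Eq. (3.2) is a convex problem. The labels are noisy on a set of positive measure, and a nonzero polynomial vanishes only on a null set. Hence $\mathbb E(-yp)_+^2$ is coercive on $\mathcal T_k$. By Jensen's inequality, so are both objectives in Eq. (3.1).

We always have $L(p,s)>\delta_ks^2$. If $p_0$ attains $\delta_k$, then $L(sp_0,s)/s^2\to\delta_k$ as $s\to\infty$. The problem is therefore infeasible for $\delta\le\delta_k$ and strictly feasible for $\delta>\delta_k$.

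In the latter case a minimizer exists, has $s>0$, and makes the constraint tight. It is unique because $s^2$ is strictly convex and $L$ is strictly convex in $p$. Compactness gives $V(\delta)\to\infty$ as $\delta\downarrow\delta_k$. Strictly feasible points are dense in the feasible set, so $V$ is left continuous.

The Lagrange conditions provide a positive multiple $\lambda$ of $(1-yp-sZ)_+$ such that

$$\mathbb E[\lambda y\psi]=\tfrac12R'(p)[\psi]\quad(\psi\in\mathcal T_k),\qquad s=\mathbb E[\lambda Z]+\sqrt{\delta\,\mathbb E\lambda^2}. \tag{A1}$$

Tightness gives $\mathbb E[\lambda(1-yp-sZ)]=s\sqrt{\delta\,\mathbb E\lambda^2}$. Combining this with Eq. (A1),

$$\mathbb E\lambda=s^2+R(p)=V. \tag{A2}$$

*Proof of the Corollary.* By symmetry and strict convexity, the minimizer defining $\delta_k$ is odd. This gives $\delta_0=\delta_1=\delta_2$.

The sequence $\delta_k$ is nonincreasing. If it were constant, the linear minimizer $\alpha t$ would minimize over all of $L^2(\gamma)$. With $G(m)=\mathbb E(Z-m)_+$, it would then satisfy

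$$\Phi(t/\sigma_{out})\,G(\alpha t)=\Phi(-t/\sigma_{out})\,G(-\alpha t)\quad\text{for all }t.$$

Differentiating at zero gives $\alpha=2/(\pi\sigma_{out})$. Letting $t\to\infty$ gives $\alpha=1/\sigma_{out}$, a contradiction. ∎

## Appendix B: Geometry of the expansion

Write $d=N_0$ and $N=N_+$. Put $\zeta(J_j,x)=z_j(x)/(A\tau)$ and $a=A\tau\tilde w$, and rename $A\tau$ as $A$. The cost is then $\mathcal E=A^2|w|^2+|a|^2$.

We use the following conventions.

- $X\lesssim Y$ means $X\le d^{o(1)}Y$, and $C$ denotes constants.
- A quantity is *negligible* if it is $O(d^{-\epsilon})$ for some $\epsilon>0$. By Assumption 2, $d^k/n$, $n/d^{k+1}$ and $d/P$ are negligible.
- $\|\cdot\|_r$ is the $L^r(U)$ norm. We write $\|\cdot\|$ for the $L^2(U)$ norm of a function and the operator norm of a matrix.

Let $Y_\ell$ be an orthonormal basis of the $D_\ell\asymp d^\ell$ spherical harmonics of degree $\ell$. The Gegenbauer polynomial is $Q_\ell(u\cdot x/d)=Y_\ell(u)\cdot Y_\ell(x)/D_\ell$. Let $\mathcal P_k$ be the polynomials of degree at most $k$ on the sphere. They satisfy $\sup|\phi|\le Cd^{k/2}\|\phi\|$ and, by hypercontractivity [18], $\|\phi\|_r\le C_r\|\phi\|$. Expand

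$$\zeta(u,x)=\sum_{\ell\ge1}\beta_\ell\,Y_\ell(u)\cdot Y_\ell(x),\qquad\kappa_\ell=\beta_\ell^2D_\ell .$$

The polynomials $\sqrt{D_\ell}\,Q_\ell(h/\sqrt d)$ converge coefficientwise to $\mathrm{He}_\ell(h)/\sqrt{\ell!}$. For a sparse code $T^2\asymp\log d$, so $\kappa_\ell=fd^{o(1)}$ for each fixed $\ell\geq1$. For a dense code the $\kappa_\ell$ converge to squared Hermite coefficients. In both cases,

$$\kappa_\ell\lesssim f\ \ (\ell\text{ fixed}),\qquad\kappa_\ell\gtrsim f\ \ (1\le\ell\le k),\qquad\sum_{\ell>k}\kappa_\ell\to1. \tag{B1}$$

Let $u_1,\dots,u_M$, with $M\asymp P$, be either the inputs or the vectors $J_j$. Define the matrices $\mathbf Q_\ell=(Q_\ell(u_i\cdot u_j/d))$ and

$$K=\big(\mathbb E_U\,\zeta(u_i,x)\zeta(u_j,x)\big)=\sum_\ell\kappa_\ell\mathbf Q_\ell .$$

**Lemma 1.** *Each of the following holds with probability tending to one.*

*(a) $|u_i\cdot u_j|\le\sqrt d\log d$ for $i\ne j$, and the first $q$ coordinates of every $u_i$ are at most $\log d$ in size.*

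*(b) $\|\mathbf Q_\ell\|\le C(P/d^\ell+\log d)$ for each fixed $\ell$.*

*(c) $K=\sum_{\ell\le k}\kappa_\ell\mathbf Q_\ell+I+\Omega$, where $\|\Omega\|\to0$ and the rows of $\Omega$ have norm $\lesssim\sqrt f$. Also $\|K\|\lesssim1+n/d$.*

*For the inputs, the following also hold, uniformly over $\phi\in\mathcal P_k$ with $\|\phi\|=1$.*

*(d) $\sum_\mu\phi(x_\mu)^2\le CP$. For each $\epsilon>0$ there is $\eta>0$ such that $|\phi(x_\mu)|\ge\eta$ for all but $\epsilon P$ examples. For some $\eta>0$, at least $\eta P$ examples have $y_\mu\phi(x_\mu)\ge\eta$.*

*(e) Let $\lambda(t,y,Z)$ have polynomial growth, with $\mathbb E[\lambda y\psi(t)]=0$ for all polynomials $\psi$ of degree at most $k$. Then $P^{-1}\sum_\mu\lambda(t_\mu,y_\mu,Z_\mu)y_\mu\phi(x_\mu)\to0$, for independent Gaussians $Z_\mu$.*

*Proof.* Part (a) is a union bound. Part (b) is the matrix Chernoff inequality [16], since $|Y_\ell|^2=D_\ell$ and $\mathbb E\,Y_\ell Y_\ell^{T}\preceq CI$.

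For (c), recall Laplace's formula $Q_\ell(r)=\mathbb E(r+i\sqrt{1-r^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. By (a), the off-diagonal entries of $\mathbf Q_\ell$ are $\lesssim d^{-m/2}$, uniformly in $\ell\ge m$. The degrees above a large fixed $m$ thus contribute an arbitrarily small power of $d$ to $\sum_{\ell>k}\kappa_\ell(\mathbf Q_\ell-I)$.

For a sparse code, (b) and Eq. (B1) now give $\|\Omega\|\lesssim f+n/d^{k+1}$. The squared row norms are $\lesssim f^2+Pf^2/d^{k+1}\lesssim f$.

For a dense code we use [5, Proposition 3]: for $M\le d^{\ell-\epsilon}$ independent uniform points, $\mathbb E\|\mathbf Q_\ell-I\|\to0$. It applies to every fixed $\ell>k$. It also applies to the inputs, which by rejection sampling form a subset of $O(P)$ uniform points. The row bound is then automatic. In both cases the bound on $\|K\|$ follows from (b).

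The first claim in (d) also follows from (b). For the others, write $\phi$ as a sum of homogeneous polynomials of degrees $k$ and $k-1$, which are orthogonal by parity. Evaluating this sum at a Gaussian vector, rather than at its projection onto the sphere, changes it by $o(1)$ in $L^2$.

A Gaussian polynomial of degree $k\geq1$ and unit norm lies in $[-\eta,\eta]$ with probability at most $C\eta^{1/k}$ [17]. The case $k=0$ is trivial. Since $\rho$ is bounded and the labels are noisy on a set of positive measure, both claims hold for the population. They pass uniformly to the sample, because the sets involved have VC dimension $O(d^k)=o(P)$ [15].

For (e), expand $\phi$ in harmonics. The supremum of the fluctuation has mean square $O(d^k/P)$. The mean involves only $\mathbb E_U[\phi\mid t]$, a polynomial in $t$ of degree at most $k$ with bounded coefficients, so it tends to zero. ∎

Passing to subsequences, we may assume that (a)–(d) hold for all large $d$. We will use the following consequence of (d):

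$$\text{if }\phi\in\mathcal P_k\text{ is }o(1)\text{ on a nonvanishing fraction of the examples, then }\|\phi\|\to0. \tag{B2}$$

## Appendix C: A central limit theorem for threshold units

Fix $u_1,\dots,u_M$ as above and put $S_c(x)=\sum_ic_i\zeta(u_i,x)$. Call $c$ *balanced* if $\sum_ic_i\phi(u_i)=0$ for all $\phi\in\mathcal P_k$. Call it *flat* if $|c|\le C_0$ and $|c|_\infty\le(\log d)^{C_0}/\sqrt P$, for a large fixed $C_0$.

**Lemma 2.** *Fix a positive integer $r$.*

*(i) Uniformly over balanced $c$, $\ \|S_c\|_r\lesssim|c|+|c|_\infty/\sqrt f$.*

*(ii) For bounded measurable $\omega$, uniformly over flat balanced $c$,*

$$\mathbb E_U[\omega(t)S_c^r]=\Big(\int\omega\,d\gamma\Big)\,|c|^r\,\mathbb EZ^r+o(1).$$

*Proof.* For (i) we may assume that $r$ is even and take $\omega=1$. Let $\hat u_i=u_i/\sqrt d$. Since $\sum c_i=0$, the sum $S_c$ is a bounded multiple of $f^{-1/2}\sum_ic_i\Theta(\hat u_i\cdot x-T)$. Expand its $r$th power and group the factors according to which indices coincide.

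*Taylor expansion.* For $m$ distinct indices we need

$$\Psi=\mathbb E_U\Big[\omega(t)\prod_{l=1}^m\Theta(\hat u_{i_l}\cdot x-T)\Big].$$

Let $\Gamma$ be the Gram matrix of these $m$ vectors together with $e_1,\dots,e_q$. The projections $h\in\mathbb R^{m+q}$ of $x$ onto them have density

$$(2\pi)^{-(m+q)/2}\big(1+O(1/d)\big)(\det\Gamma)^{-1/2}\big(1-h^T\Gamma^{-1}h/d\big)_+^{(d-m-q-2)/2}.$$

Restricting to $|h|_\infty\le\log d$ causes an error smaller than every power of $d$.

Now allow the off-diagonal entries of $\Gamma$ to be complex, of size at most $(\log d)^{-2}$. On the restricted region the density is analytic in them and is $O(e^{-|h|^2/2})$. It equals the Gaussian density of covariance $\Gamma$ up to a factor $1+O(\log^4d/d)$.

By Cauchy's estimates, each fixed Taylor coefficient of $\Psi$ at $\Gamma=I$ is $\lesssim f^m$. It differs from its Gaussian counterpart by $\lesssim f^m/d$.

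Truncate the series at a large fixed degree in each variable. By Lemma 1(a), the remainder is smaller than any prescribed power of $d$. The sum over indices multiplies it by at most $C(M/f)^{r/2}|c|^r$, so it can be discarded.

*Diagrams.* Each monomial is a multigraph on the $m$ indices and the vectors $e_1,\dots,e_q$. Remove the restriction to distinct indices by inclusion–exclusion, which merges some vertices. Loops contribute a factor one and are erased.

Suppose a resulting vertex contains $j$ of the $r$ factors, was merged from $b\ge1$ vertices, and has $h$ edges. Assign to it the tensor

$$f^{b-j/2}\sum_ic_i^j\,\hat u_i^{\otimes h}.$$

The vertices $e_1,\dots,e_q$ receive their own tensor powers. The moment is then a sum of boundedly many complete contractions of these tensors, with coefficients $\lesssim1$. By Cauchy–Schwarz, a contraction is at most the product of the Frobenius norms.

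The power $r^h$ is a convex combination $\sum_\ell\pi_{h\ell}Q_\ell(r)$, and a balanced $c$ annihilates $\mathbf Q_\ell$ for $\ell\le k$. By Lemma 1(b), a vertex with $j=1$ has squared norm $\lesssim(f+n/d^{k+1})|c|^2$. A vertex with $j\ge2$ has norm at most $|c|^2(|c|_\infty/\sqrt f)^{j-2}$. This proves (i).

*Negligible diagrams.* Let $c$ also be flat, so that all these norms are $\lesssim1$. A diagram is negligible in each of the following cases.

1. Some vertex has $j\ge3$. Its norm is $\lesssim n^{-1/2}$.
2. Some vertex has $j=2$ and $h\ge1$. By Lemma 1(a), its squared norm is $\lesssim P^{-1}+d^{-1/2}$.
3. Some vertex with $j=1$ has no neighbors other than $e_1,\dots,e_q$. Its contraction vanishes if $h\le k$, and is otherwise $\lesssim(n/d^{k+1})^{1/2}$.
4. Some vertex with $j=1$ has two different neighbors.

To justify case 4, split the edges of the vertex into the $h_1\ge1$ edges to one neighbor and the $h_2\ge1$ others. It suffices to show that its tensor, viewed as a matrix under this split, has negligible operator norm. That norm is the supremum of

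$$\sqrt f\sum_ic_i\,\phi(u_i)\psi(u_i),$$

where $\phi$ and $\psi$ are contractions of $\hat u^{\otimes h_1}$ and $\hat u^{\otimes h_2}$ with unit tensors.

The degree-$\ell$ harmonic component of $\phi$ satisfies

$$\sum_i\phi_\ell(u_i)^2\le\pi_{h_1\ell}\|\mathbf Q_\ell\|\lesssim1+P/d^{\max(\ell,1)},$$

because $\pi_{h_10}\le1/d$. The same holds for $\psi$. Pairs of components with $\ell+\ell'\le k$ contribute zero, since $c$ is balanced. By flatness and Cauchy–Schwarz, every other pair contributes $\lesssim(f/P+f/d+n/d^{k+1})^{1/2}$, which is negligible.

*Remaining diagrams.* In each remaining diagram, $e_1,\dots,e_q$ are isolated, and every other connected component contains exactly two of the $r$ factors. Replace the Taylor coefficients by their Gaussian counterparts, at negligible cost.

These coefficients factor over components, by independence of uncorrelated Gaussians. So do the inclusion–exclusion coefficients. The result is $\int\omega\,d\gamma$ times a sum over pairings of the $r$ factors, and every pair has the same value. The case $r=2$, $\omega=1$ identifies this value as $\|S_c\|^2+o(1)$. Finally, $\|S_c\|^2=c^T(I+\Omega)c=|c|^2+o(1)$. ∎

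Bounded linear combinations of flat balanced vectors are flat and balanced, with a larger $C_0$. By the method of moments, any fixed number of such fields $S_c$ are therefore asymptotically jointly Gaussian, with covariances $c\cdot c'$. Absorbing $\rho$ and $g$ into $\omega$ shows that this also holds under the data distribution, where the fields are asymptotically independent of $(t,y)$. The convergence is uniform over the vectors.

## Appendix D: Comparison with Gaussian units

Take the $u_i$ to be one of the two families, the inputs or the $J_j$, and let $X_i$ run over the other. Let $\mathcal C$ be a compact set of flat balanced vectors. Let $H_0$ be a function on $\mathcal C$ with bounded Lipschitz constant. Both must be independent of the $X_i$ and of any labels attached to them. Define

$$H(c)=H_0(c)+\frac1P\sum_i\ell_i\big(S_c(X_i)\big).$$

Here $\ell_i(S)=S^2$ if the $X_i$ are the $J_j$, and $\ell_i(S)=(1-y_ip(t_i)-y_iS)_+^2$ if they are the inputs. Define $H^G$ by replacing $S_c(X_i)$ with $(Gc)_i$, where $G$ is a standard Gaussian matrix.

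**Lemma 3.** $\mathbb E\min_{\mathcal C}H\le\mathbb E\min_{\mathcal C}H^G+o(1)$.

*Proof.* We use the finite-temperature and polynomial approximation arguments of [9]. Restrict both minima to an $\epsilon$-net of $\mathcal C$ of size $(C/\epsilon)^M$. This can only increase $\min H$, and it changes $\mathbb E\min H^G$ by $O(\epsilon)$. Replace each minimum by $-(\beta P)^{-1}\log\sum_ce^{-\beta PH(c)}$. The error is $O(\beta^{-1}\log(C/\epsilon))$.

Now exchange the terms one at a time. It suffices to show that each exchange alters $\mathbb E\log W$ by $o(1)$, uniformly. Here $W=\langle e^{-\beta\ell_i}\rangle\in(0,1]$, and the Gibbs average omits term $i$.

Each moment of $W$ is an average of bounded continuous functions of $(t,y)$ and finitely many fields. By Appendix C, the moments agree up to $o(1)$ in the two models.

Also $0\le-\log W\le\beta\langle\ell_i\rangle$, which is bounded in $L^2$ by Lemma 2(ii). We may therefore truncate $-\log W$ at a large constant and approximate it uniformly on $[0,1]$ by polynomials. Let $d\to\infty$, then $\beta\to\infty$, then $\epsilon\to0$. ∎

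We use the convex Gaussian min-max theorem [19] in the following form. Let $u$ and $v$ range over compact convex sets, and let $\psi$ be continuous and convex–concave. For independent standard Gaussian vectors $\mathbf h,\mathbf h'$,

$$\mathbb P\Big(\min_u\max_v\,[v^TGu+\psi]>\xi\Big)\le2\,\mathbb P\Big(\min_u\max_v\,\big[|u|\,\mathbf h'\!\cdot v+|v|\,\mathbf h\cdot u+\psi\big]\ge\xi\Big). \tag{D1}$$

For $c\in\mathbb R^P$ balanced with $y_\mu c_\mu\ge0$, define

$$a_c=\Big(\frac{S_c(J_j)}{\sqrt P}\Big)_{j\le N},\qquad w_c=\frac{\sum_\mu c_\mu x_\mu}{A^2\sqrt P},$$

$$\mathcal D(c)=\frac2{\sqrt P}\sum_\mu|c_\mu|-A^2|w_c|^2-|a_c|^2.$$

Completing squares gives, for any weights,

$$\mathcal E-\mathcal D(c)=|a-a_c|^2+A^2|w-w_c|^2+\frac2{\sqrt P}\sum_\mu|c_\mu|\big(y_\mu F(x_\mu)-1\big). \tag{D2}$$

This identity is unchanged if an element of $\mathcal P_k$ is added to $F$.

**Lemma 4.** *Let $N/P\to\delta>\delta_k$.*

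*(a) With probability tending to one, there is a flat balanced $a^0\in\mathbb R^N$ with $|a^0|\le s$, such that $F^0=p+S_{a^0}$ satisfies $\sum_\mu(1-y_\mu F^0(x_\mu))_+^2=o(P)$.*

*(b) Let $\mathcal C$ be the set of flat balanced $c\in\mathbb R^P$ with $y_\mu c_\mu\ge0$. Then $\mathbb E\max_{\mathcal C}\mathcal D\ge V-o(1)$.*

*Proof.* By Lemma 3 it suffices to treat the Gaussian models. Their optimal values are uniformly integrable, so bounds in probability are enough.

(a) Put $r_\mu=1-y_\mu p(t_\mu)$ and absorb the signs into $G$. The norm of the violation vector is the maximum of $v\cdot(r+Ga)$ over $v\ge0$ with $|v|\le1$.

Let $\mathbf h^\perp$ be the projection of $\mathbf h$ onto the balanced vectors, a subspace of codimension $o(N)$. On the right of Eq. (D1), choose $a=-s\mathbf h^\perp/|\mathbf h^\perp|$, which is flat with high probability. The value is at most

$$\big(|(r+s\mathbf h')_+|-s|\mathbf h^\perp|\big)_+ .$$

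This is $o(\sqrt P)$, since $L(p,s)=\delta s^2$.

(b) Write $|Gc|^2/P=\max_a\,(2a^TGc/\sqrt P-|a|^2)$. With high probability, $a$ may be confined to a fixed ball. By Eq. (D1), it suffices to find $c\in\mathcal C$ with

$$\frac2{\sqrt P}\sum_\mu|c_\mu|-A^2|w_c|^2-\frac1P\big(|c||\mathbf h'|+\mathbf h\cdot c\big)_+^2\ge V-o(1).$$

Take $c_\mu=y_\mu\lambda(t_\mu,y_\mu,y_\mu\mathbf h_\mu)/\sqrt P$, with $\lambda$ as in Appendix A. By Eqs. (A1) and (A2), and because $d=o(P)$, the three terms tend to $2V$, $R(p)$ and $s^2$. This vector is flat and has the right signs. It remains to balance it.

Let $\varphi(m)=\int_0^m\min(z_+,1)\,dz$, and minimize

$$\frac1P\sum_\mu\varphi\big(y_\mu\phi(x_\mu)\big)+\frac1{\sqrt P}\sum_\mu c_\mu\phi(x_\mu)$$

over $\phi\in\mathcal P_k$. By Lemma 1(d), the first sum is at least a constant times $\min(\|\phi\|,\|\phi\|^2)$. By Lemma 1(e), the second is $o(1)\|\phi\|$. A minimizer therefore exists and has $\|\phi\|=o(1)$.

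Stationarity says that adding $y_\mu\varphi'(y_\mu\phi(x_\mu))/\sqrt P$ to $c_\mu$ makes $c$ balanced. This correction has the right signs, entries at most $P^{-1/2}$ in size, and norm $o(1)$. ∎

## Appendix E: Satisfying every constraint

Lemma 4(a) uses a polynomial that the network has not yet implemented, and it leaves some constraints violated. We correct both with fresh groups of neurons. The staged construction follows an idea of Kim and Roche [12].

Condition on the inputs. Take $M=\lceil\eta P\rceil$ fresh neurons, where $\eta\le1$ and $1/\eta\lesssim1$. Give them weights $a_j=\alpha(J_j)/M$ for some function $\alpha$. Their output on $x_\mu$ is $\mathbb E_J[\alpha\zeta_\mu]+\Delta_\mu$, where $\zeta_\mu=\zeta(\cdot,x_\mu)$ and $\Delta_\mu$ is a centered average.

Suppose that $\|\alpha\|_r\lesssim B\sqrt P$ for every fixed $r$. Hölder's inequality, with a high moment of $\alpha$, gives

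$$\mathbb E|\alpha\zeta_\mu|^r\lesssim B^rP^{r/2}f^{1-r/2}\qquad(r\ge2).$$

Put $m_\mu=\mathbb E\,\alpha^2\zeta_\mu^2$. Rosenthal's inequality then gives

$$\mathbb E|\Delta_\mu|^r\le C_r(m_\mu/M)^{r/2}+d^{o(1)}B^rn^{1-r/2}\lesssim B^r. \tag{E1}$$

For $\phi\in\mathcal P_k$ with harmonic components $\phi_\ell$, put $\alpha_\phi=\sum_{\ell=1}^k\phi_\ell/\beta_\ell$. Its mean output is $\phi-\phi_0$, and the threshold $b$ supplies the constant $\phi_0$. By Eq. (B1),

$$\|\alpha_\phi\|_r\lesssim\sqrt{d^k/f}\;\|\phi\|. \tag{E2}$$

Taking $\phi=p$ gives $B=\sqrt{d^k/n}$. For $k\ge1$, one fresh group therefore implements $p$ with negligible cost and negligible error on every example. For $k=0$ we implement $p$ with $w$ and $b$, at cost $R(p)$.

**Lemma 5.** *Let $v\in\mathbb R^P$ satisfy $|v|^2\le eP$ with $e\le1$, and $|v|_\infty\lesssim\sqrt n$. A fresh group, together with a change of threshold, produces the outputs $v_\mu+\Delta_\mu$, where Eq. (E1) holds with $B=\sqrt e+|v|_\infty/\sqrt n$. For some fixed $\epsilon_0>0$,*

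$$\mathbb E|a|^2\le Ce/\eta,\qquad\frac1P\sum_\mu\mathbb E\Delta_\mu^4\le Ce^2/\eta^2+d^{-\epsilon_0}.$$

*Proof.* Let $\Pi$ be the projection onto the sample values of $\mathcal P_k$. Since $\|\Omega\|\to0$, the equation $c=(I-\Pi)(v-\Omega c)$ has a solution with $|c|\le2|v|$. This solution is balanced.

Let $\phi\in\mathcal P_k$ have sample values $\Pi(v-\Omega c)$. Then $Kc+\phi=v$ on the sample, and $\|\phi\|\le C|v|/\sqrt P$ by Lemma 1(d). From $c=v-\Omega c-\phi$, the row bound on $\Omega$, and $\sup|\phi|\le Cd^{k/2}\|\phi\|$, we get

$$|c|_\infty\lesssim|v|_\infty+\sqrt f\,|v|.$$

Take $\alpha=S_c+\alpha_\phi$. Lemma 2(i) and Eq. (E2) give $\|\alpha\|_r\lesssim B\sqrt P$. Also $\|S_c\|^2=c^T(I+\Omega)c$, so $\|\alpha\|^2\le CeP$. This proves the bound on $|a|^2$.

Since $\zeta_\mu$ takes two values, $\zeta_\mu^2$ is an affine function of $\zeta_\mu$. This gives

$$m_\mu\le C\|\alpha\|^2+Cf^{-1/2}\,|\mathbb E\,\alpha^2\zeta_\mu|.$$

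Moreover,

$$\sum_\mu(\mathbb E\,\alpha^2\zeta_\mu)^2\le\|K\|\,\|\alpha\|_4^4\lesssim(1+n/d)P^2.$$

Hence $P^{-3}\sum_\mu m_\mu^2\le Ce^2+d^{o(1)}(1/n+1/d)$. Now use Eq. (E1) with $r=4$. ∎

**Lemma 6.** *If $N/P\to\delta>\delta_k$, then the minimal cost is at most $V+o(1)$ with probability tending to one.*

*Proof.* Fix a small $\epsilon>0$. Apply Lemma 4(a) to $\lfloor(\delta-4\epsilon)P\rfloor$ neurons, and implement its polynomial as above with $\eta=\epsilon$.

The violations $\xi^0_\mu=(1-y_\mu F^0(x_\mu))_+$ satisfy $|\xi^0|^2=o(P)$. With high probability each example activates at most $2Nf$ neurons. Flatness of $a^0$ then gives $|\xi^0|_\infty\lesssim\sqrt n$.

At stage $i=0,1,\dots$, apply Lemma 5 with $v_\mu=y_\mu\xi^i_\mu$ and $\eta_i=\epsilon2^{-i}$. Set $\xi^{i+1}_\mu=(|\Delta_\mu|-\eta_i)_+$. After this stage,

$$y_\mu F(x_\mu)\ge1-o(1)-\sum_{j\le i}\eta_j-\xi^{i+1}_\mu,\qquad(\xi_\mu^{i+1})^2\le\Delta_\mu^4/\eta_i^2 .$$

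Put $e_i=\max\big(e_*^{(3/2)^i},\,d^{-\epsilon_0/2}\big)$, where the constant $e_*$ is small enough in terms of $\epsilon$. Suppose that $|\xi^i|^2\le e_iP$ and $i=O(\log\log d)$.

By Markov's inequality and Eq. (E1), the following hold outside an event of probability $2\eta_i+d^{-1}$:

$$\frac{|\xi^{i+1}|^2}P\le\frac{C(e_i^2+d^{-\epsilon_0})}{\eta_i^5}\le e_{i+1},\qquad|\xi^{i+1}|_\infty\le n^{1/4},$$

and the cost of the stage is at most $Ce_i/\eta_i^2\le\eta_i$.

After $O(\log\log d)$ stages we have $e_i=d^{-\epsilon_0/2}$, so $B$ is negligible. By Eq. (E1), one more stage leaves $\xi=0$ with high probability.

The construction uses fewer than $N$ neurons and fails with probability at most $4\epsilon+o(1)$. Its cost is at most $V(\delta-4\epsilon)+2\epsilon+o(1)$. Every example has $y_\mu F(x_\mu)\ge1-2\epsilon-o(1)$. Rescale the weights and let $\epsilon\to0$. ∎

## Appendix F: Proof of Theorem 1

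Let $\delta>\delta_k$. Let $F$ be the trained network, and let $c$ maximize $\mathcal D$ over the set in Lemma 4(b). Equation (D2) and Lemma 6 give $\mathcal D(c)\le\mathcal E\le V+o(1)$ with high probability.

Since $\mathcal D(c)$ is bounded and has mean at least $V-o(1)$, both $\mathcal D(c)$ and $\mathcal E$ tend to $V$. This proves the first claim. All three terms on the right of Eq. (D2) then tend to zero.

Apply Eq. (D2) also to $F^0$ from Lemma 4(a). Its direct weights are $w^0=\nabla p$ if $k=0$, and $w^0=0$ otherwise, so its cost is at most $V$. By Cauchy–Schwarz, the negative summands in the last term total $o(1)$. Comparing the two identities,

$$|a-a^0|\to0,\qquad|w-w^0|\to0,\qquad\frac1{\sqrt P}\sum_\mu|c_\mu|\,\big|F(x_\mu)-F^0(x_\mu)\big|\to0. \tag{F1}$$

Write $F-F^0=\phi+\psi$, with $\phi\in\mathcal P_k$ and $\psi$ orthogonal to $\mathcal P_k$. Let $\zeta^{>}(x)\in\mathbb R^N$ be the part of the hidden activity of degree above $k$. Then $\psi=(a-a^0)\cdot\zeta^{>}$, plus $(w-w^0)\cdot x$ when $k=0$.

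Under $U$, the vector $\zeta^>$ has covariance $I+\Omega$, so $\|\psi\|\to0$. Given the $J_j$, symmetrization and contraction give

$$\mathbb E\sup_{|a'|\le1}\frac1P\sum_\mu|a'\cdot\zeta^{>}(x_\mu)|\le C+C\sqrt{N/P}.$$

Together with Lemma 1(b) for the linear term, this shows that $P^{-1}\sum_\mu|\psi(x_\mu)|\to0$.

Since $\mathcal D(c)\to V>0$ and $|c|\le C_0$, the quantity $\sqrt P|c_\mu|$ is bounded below on a nonvanishing fraction of the examples. By Eq. (F1), $\phi$ is $o(1)$ on all but $o(P)$ of these. Equation (B2) gives $\|\phi\|\to0$. Therefore

$$\|F-p-S_{a^0}\|\to0. \tag{F2}$$

The second claim now follows from Appendix C.

For the third claim, multiply Eq. (F2) by $x$ and average over $U$. The linear part of $S_{a^0}$ vanishes if $k\ge1$. If $k=0$, its squared norm is at most $\kappa_1\|\mathbf Q_1\|s^2\to0$. The statements about $w$ are contained in Eq. (F1).

If $\delta\le\delta_k$, note that adding neurons can only lower the cost. The cost is therefore at least $V(\delta')-o(1)$ for every $\delta'>\delta_k$, and so it diverges. ∎

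For stochastic units, the same proof applies with $k=0$, $K=I$, and with $f=1$ and $n=P$ in the bounds. The fields are exactly Gaussian, so Appendix C and Lemma 3 are not needed. In Lemma 5 one takes $\alpha=\sum_\mu v_\mu\zeta_\mu$, for which $m_\mu\le3|v|^2$.

## Appendix G: Proof of Theorem 2

Let $\zeta(J)\in\mathbb R^P$ be the activity of one neuron on the sample, and put $\hat K=N^{-1}\sum_j\zeta(J_j)\zeta(J_j)^T$.

Spherical caps have VC dimension $O(d)$, and $n\gg d\log P$. By the relative VC bound [15], with high probability every $J$ is activated by at most $Cn$ examples. Hence $|\zeta(J)|^2\le CP$. Since $K\succeq I/2$, the matrix Chernoff inequality gives

$$\|K^{-1/2}\hat KK^{-1/2}-I\|\lesssim\sqrt{P/N}. \tag{G1}$$

In particular, $\hat K$ is invertible and the data are separable.

The optimality conditions provide a vector $c$ with $y_\mu c_\mu\ge0$ and $\sum_\mu c_\mu=0$. Writing $X$ for the matrix of inputs,

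$$w=\frac{X^Tc}{A^2N},\qquad(F(x_\mu))_\mu=b+\Big(\hat K+\frac{XX^T}{A^2N}\Big)c .$$

Complementary slackness gives

$$\sqrt P\,|c|\ge\sum_\mu|c_\mu|\ge c^T\hat Kc\ge\tfrac12c^TKc\ge\tfrac14|c|^2,$$

so $c^TKc\le8P$. By Eq. (G1), Lemma 1(c) and the assumption on $N$,

$$|(\hat K-K)c|\lesssim\sqrt{n/d}\,\sqrt{P/N}\,\sqrt P,$$

which is a negligible multiple of $\sqrt P$. The vectors $\Omega c$ and $XX^Tc/N$ also have norm $o(\sqrt P)$.

Thus $F(x_\mu)=\phi(x_\mu)+c_\mu$, up to a vector of norm $o(\sqrt P)$, where

$$\phi(x)=b+\sum_{\ell=1}^k\kappa_\ell\sum_\mu c_\mu Q_\ell(x_\mu\cdot x/d).$$

The linear part of $\phi$ is exactly a positive multiple of $w\cdot x$. It therefore suffices to prove that $\|\phi-p\|\to0$.

By complementary slackness, $|c_\mu|=(1-y_\mu\phi(x_\mu))_+$ up to a vector of norm $o(\sqrt P)$. Lemma 1(d) then gives $\|\phi\|\le C$. For $\psi\in\mathcal P_k$,

$$\sum_\mu c_\mu\psi(x_\mu)=\sum_{\ell=1}^k\frac{D_\ell}{\kappa_\ell}\,\mathbb E_U[\phi_\ell\psi_\ell]=o(P)\,\|\psi\|.$$

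Since $p$ minimizes $L(\cdot,0)$, Lemma 1(e) gives the same estimate with $c_\mu$ replaced by $y_\mu(1-y_\mu p)_+$. Subtract the two estimates and take $\psi=\phi-p$:

$$\frac1P\sum_\mu\big[(1-y_\mu p)_+-(1-y_\mu\phi)_+\big]\,y_\mu(\phi-p)\to0 .$$

Every summand is nonnegative. When $y_\mu p\le0$, it is at least $\min((\phi-p)^2,1)$. Such examples form a nonvanishing fraction, because the labels are noisy. Equation (B2) completes the proof. ∎

## Appendix H: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The sequence $s_k$, $k\ge1$, is nonincreasing. Call its limit $s$. If $\delta<\infty$ then $s>0$, because $\delta s_k^2=L(p_k,s_k)$ is bounded below when $\sup|g|<1$.

Put $\ell(m)=\mathbb E(1-m-sZ)_+^2$. Given $t$, the contribution to $L(\cdot,s)$ of an output $m$ is

$$\tfrac12(1+g)\,\ell(m)+\tfrac12(1-g)\,\ell(-m).$$

Since $\ell''(m)+\ell''(-m)\ge2$, this function is strongly convex, uniformly in $t$. Its derivative at zero is $g\,\ell'(0)$, and $\ell'(0)<0$. Its minimizer $m_*(t_1)$ is therefore bounded and has the sign of $t_1$.

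By Eq. (A1), or by definition if $\delta=\infty$, $p_k$ minimizes $L(\cdot,s_k)$ over $\mathcal T_k$. Polynomials are dense in $L^2(\gamma)$, and $\sqrt L$ is Lipschitz in $s$ and in the $L^2(\gamma)$ norm of $p$. Hence $L(p_k,s)\to L(m_*,s)$.

Strong convexity and $\inf\rho>0$ give $p_k\to m_*$ in $L^2(\gamma)$. Consequently,

$$\bar w_k\to e_1\int t_1m_*(t_1)\,d\gamma,$$

and the integral is positive. For $\delta<\infty$, the unpruned error $\mathbb P\big(y(p_k+s_kZ)<0\big)$ tends to

$$E_{\min}+\mathbb E\big[\,|g|\,\Phi(-|m_*|/s)\big]>E_{\min}.\qquad∎$$

*Proof of Theorem 4.* The task is invariant under $(x,y)\to(-x,-y)$ and under reflection of the coordinates beyond the second. By convexity, setting $b$ and the weights on those coordinates to zero preserves optimality. This operation cannot increase an acute angle with $e_1$.

It therefore suffices to exclude $w=r(\cos\theta,\sin\theta)$ with $r>0$ and $|\theta|$ small. Let $m$ and $m'$ be the components of $yt$ along $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$.

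At $\theta=0$, under the limiting law,

$$\mathbb E[m'\mathbf 1_{m\le u}]=\tfrac12\,\mathbb E|Z|\int_{-\infty}^u\mathrm{sign}(z)\,\mathrm{sign}(t_0-|z|)\,(1+g(z))\,d\Phi(z).$$

The integral equals $0.05$, $0.025$, $0.5$ and $0.05$ at $u=-t_0$, $0$, $t_0$ and $\infty$. It increases from zero up to the first of these points and is monotone between them. So for a small fixed $\epsilon>0$,

$$\mathbb E\big[(m'-\epsilon m)\mathbf 1_{m\le u}\big]>0\quad\text{for every }u\le\infty\text{ with }\mathbb P(m\le u)>0. \tag{H1}$$

We next extend Eq. (H1) to nearby angles and large finite $d$. The density of $yt$ is within constant factors of a rotation-invariant one, so $|\mathbb E[m'\mid m]|\le C$ uniformly in $\theta$ and $d$. This gives Eq. (H1) for all $u\le-2C/\epsilon$.

On the compact range $[-2C/\epsilon,\infty]$, the left side of Eq. (H1) converges uniformly as $\theta\to0$ and $d\to\infty$. Hence Eq. (H1) holds for all $|\theta|<\theta_0$ and all large $d$, with $\theta_0$ independent of the loss.

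Suppose that $w$ is a minimizer with $|\theta|<\theta_0$, and put $\psi(m)=-\ell'(rm)$. This function is nonnegative, nonincreasing, and positive for $m<0$. It is thus, almost everywhere, a nonzero positive mixture of the steps $\mathbf 1_{m\le u}$. Equation (H1) gives $\mathbb E[\psi\,(m'-\epsilon m)]>0$.

Stationarity, however, gives $\mathbb E[\psi m']=0$ and $\mathbb E[\psi m]=2\Lambda r\ge0$. This is a contradiction. ∎
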